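# A short proof of the dual integrality theorem for independent even factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent even factors unify nonbipartite matchings and common independent sets of two matroids. For odd-cycle-symmetric weighted digraphs, Takazawa proved that the linear program for a maximum-weight independent even factor has an integer optimum. For integer weights, he showed that its dual also has an integer optimum, with nested and laminar supports. His proof is an algorithm that shrinks both the digraph and the matroids.

We prove the same theorem without an algorithm. Relaxing the odd-set constraints by a factor slightly above one selects a dual optimum whose structure follows by counting, and this optimum can be rounded in one step. Separately, we recover Takazawa's running time $O(n^4\gamma+n^5)$ for the same class of instances, without shrinking matroids. Here $n$ is the number of vertices and $\gamma$ is the cost of an independence test.

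**Keywords:** Independent even factor, Dual integrality, Uncrossing, Rounding, Primal-dual algorithm

**Mathematics Subject Classification:** 90C27, 05C70, 52B40

## 1 Introduction

The matching polytope and the matroid intersection polytope both have totally dual integral descriptions [5, 6, 7]. Cunningham and Geelen brought these theories together, first through independent path-matchings [4] and then through the more general *independent even factors* (see [3]). An independent even factor consists of disjoint directed paths and even directed cycles, with its tails independent in one matroid and its heads independent in another. Finding a largest one is NP-hard in general. The usual hypothesis is *odd-cycle-symmetry*: each odd directed cycle has a reverse cycle of the same weight.

Under this hypothesis and without matroids, Király and Makai [11] established dual integrality, and Pap [13] and Takazawa [17] gave combinatorial algorithms for the unweighted and weighted problems. Iwata and Takazawa [10] added the matroids in the unweighted case, by means of an operation that shrinks a set in a matroid. Takazawa [18] then combined [10] and [17] into an $O(n^4\gamma+n^5)$ algorithm for the weighted problem with matroids, and deduced from it the integrality theorem stated below as Theorem 3. This is the only published proof of the full theorem known to us; see also [19, Table 1]. The earlier method of Cunningham and Geelen, described in [18], relies on both the weighted matroid-free case and valuated matroid intersection.

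Our main contribution is a direct proof of Theorem 3. We replace each odd-set bound $|U|-1$ by $\lambda(|U|-1)$, with $\lambda$ slightly larger than one. A set that attains the relaxed bound is so dense that its tight edges form a connected, symmetric and nonbipartite digraph. This forces the dual vertex potentials to be constant modulo one on each odd set in the dual support, and rounding at a common threshold finishes the argument. The proof uses no augmenting paths, no shrinking, and no theorem on matchings or matroid intersection. Its external ingredients are basic linear programming, the matroid greedy algorithm, and Menger's theorem for two paths.

Several ideas in the proof are borrowed. Nonalgorithmic proofs of dual integrality are known for special cases [4, 11, 14, 16], of which [11] is the closest. Uncrossing and the passage from dual to primal integrality follow Edmonds and Giles [8], and rounding at a common threshold is standard (see [2]). Proposition 4 appears in [17], and Proposition 5 is part of Z. Király's characterization of odd-cycle-symmetric digraphs (see [11]). We include proofs of both.

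We also reprove the running time of [18], by an argument independent of the first. The algorithm keeps the primal-dual scheme of [17, 18], Pap's treatment of odd cycles [13], and the exchange arguments of matroid intersection [9, 12]. It stores a base of each input matroid, so it needs neither shrunk matroids nor the second auxiliary graph that simulates their oracles. The procedure Modify of [18] is not needed either.

Section 2 fixes the terminology. The whole proof of the integrality theorem is in Section 3, and Section 4 treats the algorithm.

## 2 Definitions

### 2.1 Basic notations

Throughout, $G=(V,E)$ is a digraph on $n$ vertices without loops or parallel edges; it may contain both $uv$ and $vu$. For $F\subseteq E$, we write $\partial^+F$ and $\partial^-F$ for the sets of tails and heads of its edges. For $U\subseteq V$, the sets $\delta^+U$, $\delta^-U$ and $E[U]$ consist of the edges with tail in $U$, with head in $U$, and with both ends in $U$. Thus $E[U]=\delta^+U\cap\delta^-U$. For a vector $x$, the sum of its entries over a set $F$ is $x(F)$.

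Paths and cycles are directed and simple, and their parity is that of their number of edges. The reverse of a cycle $C$ is $\bar C$. A digraph is *symmetric* if it contains the reverse of each of its edges. The terms *bipartite*, *cut vertex* and *2-connected* refer to the underlying undirected graph.

A set family is *nested* if it is a chain, and *laminar* if any two members are disjoint or comparable. The *children* of a member $U$ of a laminar family $\mathcal F$ are the maximal proper subsets of $U$ that are singletons or belong to $\mathcal F$. For $|U|\ge2$ they partition $U$.

For a matroid on $V$ with rank function $\rho$ and for $p\in\mathbf R_+^V$, let $\hat\rho(p)$ be the maximum of $p(B)$ over all bases $B$. The greedy algorithm attains this maximum along any ordering of $V$ in which $p$ is nonincreasing, and consequently (see [15])
$$\hat\rho(p)=\int_0^\infty\rho(\{v\mid p(v)>t\})\,dt. \tag{1}$$

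### 2.2 Problem definition

Let $\mathbf M^+$ and $\mathbf M^-$ be matroids on $V$ with rank functions $\rho^+$ and $\rho^-$. The letter $\sigma$ ranges over $\{+,-\}$.

**Definition 1.** An *even factor* is the edge set $M$ of a collection of vertex-disjoint paths and even cycles. It is *independent* if $\partial^\sigma M$ is independent in $\mathbf M^\sigma$ for both $\sigma$.

**Definition 2.** The digraph $G$ is *odd-cycle-symmetric* if $\bar C\subseteq E$ for each odd cycle $C\subseteq E$. In that case put
$$L=\{d\in\mathbf R^E\mid d(C)=d(\bar C)\text{ for each odd cycle }C\}.$$
A weighted digraph $(G,c)$ is *odd-cycle-symmetric* if $G$ is and $c\in L$.

The problem is to maximize $c(M)$ over the independent even factors $M$.

## 3 Proof of the integrality theorem

### 3.1 Linear programming formulation

Let $\mathcal U$ be the family of odd subsets of $V$ with at least three elements. The independent even factors are the integer feasible solutions of
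$$
\begin{aligned}
(\mathrm P)\quad\text{maximize}\quad&\sum_{e\in E}c(e)x(e)\\
\text{subject to}\quad&x(\delta^\sigma U)\le\rho^\sigma(U)&&(U\subseteq V,\ \sigma\in\{+,-\}),\\
&x(E[U])\le|U|-1&&(U\in\mathcal U),\\
&x\ge0.
\end{aligned}
$$
Its dual has variables $y^\sigma(U)$ for $U\subseteq V$ and $z(U)$ for $U\in\mathcal U$. With the notation
$$p^\sigma(v)=\sum_{U\ni v}y^\sigma(U),\qquad c'(uv)=p^+(u)+p^-(v)+\sum_{U\ni u,v}z(U)-c(uv),$$
the dual reads
$$
\begin{aligned}
(\mathrm D)\quad\text{minimize}\quad&\sum_\sigma\sum_{U\subseteq V}\rho^\sigma(U)y^\sigma(U)+\sum_{U\in\mathcal U}(|U|-1)z(U)\\
\text{subject to}\quad&c'\ge0,\qquad y^+,y^-,z\ge0.
\end{aligned}
$$

**Theorem 3** (Takazawa [18, Theorem 4])**.** *Let $(G,c)$ be odd-cycle-symmetric, and let $\mathbf M^+,\mathbf M^-$ be any matroids on $V$.*

*(i) Some optimal solution of* (P) *is integer.*

*(ii) If $c$ is integer, then* (D) *has an integer optimal solution in which $y^+$ and $y^-$ have nested supports and $z$ has laminar support.*

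In [18] the weights are nonnegative. In this section we allow either sign, and we prove (ii) first.

Call a triple $(p^+,p^-,z)\ge0$ *feasible* if $c'\ge0$, and define its *cost* as
$$g=\hat\rho^+(p^+)+\hat\rho^-(p^-)+\sum_{U\in\mathcal U}(|U|-1)z(U).$$
A feasible solution of (D) gives a feasible triple of no larger cost, since $p^\sigma(B)=\sum_U|B\cap U|\,y^\sigma(U)$ for every base $B$. Conversely, given a feasible triple and $U\neq\emptyset$, let $y^\sigma(U)$ be the length of the interval of those $t\ge0$ for which $\{v\mid p^\sigma(v)>t\}=U$. By (1), this gives a feasible solution of (D) with value $g$. Each $y^\sigma$ has nested support and is integer if $p^\sigma$ is. So it suffices to find an optimal integer triple in which $z$ has laminar support.

An edge is *tight* for a feasible triple if $c'(e)=0$.

**Proposition 4.** *The tight edges form an odd-cycle-symmetric digraph.*

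*Proof.* The characteristic vectors of $\delta^+U$, $\delta^-U$ and $E[U]$ lie in $L$ for all $U\subseteq V$, so $c'\in L$. If $C$ is an odd cycle of tight edges, then $c'(\bar C)=c'(C)=0$. As $c'\ge0$, all edges of $\bar C$ are tight. $\square$

**Proposition 5** (Z. Király)**.** *A strongly connected, nonbipartite, odd-cycle-symmetric digraph $H$ without a cut vertex is symmetric.*

*Proof.* There is an odd cycle in $H$, since otherwise the parity of walks from a fixed vertex would define a bipartition. Hence $H$ has a symmetric, 2-connected, nonbipartite subgraph. Let $K$ be a maximal one. Any two distinct vertices of $K$ are joined in $K$ by paths of both parities: link them to an odd cycle by two disjoint paths, using Menger's theorem.

Suppose that a path of $H$ has distinct ends in $K$, and has no edge and no other vertex in $K$. Then it lies on an odd cycle, so it can be added to $K$ together with its reverse. Thus there is no such path. In particular, $K=H$ if $K$ is spanning.

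Otherwise, for a vertex $v$ outside $K$, take a path from $K$ to $v$ and a path from $v$ to $K$, each meeting $K$ only once. By the preceding paragraph, all such paths meet $K$ in the same vertex $r(v)$. Put $r(v)=v$ on $K$. Then $r(u)=r(v)$ for every edge $uv$ with an end outside $K$. So $r(v)$ is a cut vertex for any $v$ outside $K$, a contradiction. $\square$

### 3.2 Relaxing the odd-set constraints

Let $(\mathrm P_\lambda)$ and $(\mathrm D_\lambda)$ be the programs obtained by writing $\lambda(|U|-1)$ in place of $|U|-1$. The dual feasible region does not depend on $\lambda$ and has finitely many vertices. We can therefore fix $\lambda>1$ such that every vertex optimal for $(\mathrm D_\lambda)$ is also optimal for (D).

On the optimal face of $(\mathrm D_\lambda)$ the vector $z$ is bounded. Choose a vertex $(y^+,y^-,z)$ that maximizes $\sum_U(|U|-1)^2z(U)$ over this face. Let $\mathcal F$ be the support of $z$, let $H$ be the digraph of tight edges, and let $x$ be optimal for $(\mathrm P_\lambda)$.

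Call an odd set $U$ *full* if $x(E[U])=\lambda(|U|-1)$; singletons are full. By complementary slackness, $x$ vanishes outside $H$ and all members of $\mathcal F$ are full. The next three proofs compare fullness with the unrelaxed bounds $x(\delta^\sigma X)\le\rho^\sigma(X)\le|X|$.

**Proposition 6.** *The family $\mathcal F$ is laminar.*

*Proof.* Suppose that $U,W\in\mathcal F$ are incomparable and $X=U\cap W\ne\emptyset$. If $|X|$ is even, then $U\setminus X$ and $W\setminus X$ are odd, and
$$
\begin{aligned}
x(E[U])+x(E[W])&\le x(E[U\setminus X])+x(E[W\setminus X])+x(\delta^+X)+x(\delta^-X)\\
&\le\lambda(|U|+|W|-2-2|X|)+2|X|.
\end{aligned}
$$
This is impossible, as $U$ and $W$ are full and $\lambda>1$.

If $|X|$ is odd, decrease $z(U)$ and $z(W)$ by a small $\epsilon>0$. Increase $z(U\cup W)$ by $\epsilon$, and do the same to $z(X)$ unless $|X|=1$. The solution stays optimal for $(\mathrm D_\lambda)$ while the secondary objective grows, a contradiction. $\square$

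**Proposition 7.** *Let a full set $U$ be partitioned into $k>1$ full sets. These sets cannot be 2-colored so that every tight edge between two of them joins different colors.*

*Proof.* The edges between the sets have total $x$-value $\lambda(|U|-1)-\lambda(|U|-k)=\lambda(k-1)$. Those meeting a given set $K$ have total value at most $2|K|-2\lambda(|K|-1)\le2$. Since $k$ is odd, one color would be used on at most $(k-1)/2$ sets. This would give $\lambda(k-1)\le k-1$. $\square$

**Proposition 8.** *If $U$ is full, then the induced digraph $H[U]$ is strongly connected and symmetric.*

*Proof.* We use induction on $|U|$ and may assume $|U|\ge3$. If $H[U]$ is not strongly connected, then $U$ splits into an odd set $A$ and a nonempty even set $B$ such that all tight edges between them have the same direction. Then $x(E[U])\le\lambda(|A|-1)+|B|<\lambda(|U|-1)$, a contradiction.

By Proposition 7 applied to singletons, $H[U]$ is nonbipartite. If it has no cut vertex, Proposition 5 completes the proof. Otherwise $H[U]=H[U_1]\cup H[U_2]$ for proper subsets $U_1,U_2$ of $U$ with $U_1\cap U_2=\{v\}$. Their sizes have the same parity. If both were even, we would have
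$$x(E[U])\le x(E[U_1-v])+x(E[U_2-v])+2\le\lambda(|U|-3)+2<\lambda(|U|-1).$$
So both are odd. Since $x(E[U])=x(E[U_1])+x(E[U_2])$, both are full, and induction applies. $\square$

### 3.3 Proof for Theorem 3 (ii)

Let $c$ be integer. For $U\in\mathcal F$ put $Z(U)=\sum_{W\supseteq U}z(W)$. By laminarity, each tight edge $uv$ between distinct children of $U$ satisfies
$$p^+(u)+p^-(v)+Z(U)=c(uv)\in\mathbf Z. \tag{2}$$

**Proposition 9.** *On each $U\in\mathcal F$, both $p^+$ and $p^-$ are constant modulo one.*

*Proof.* By induction on $|U|$, each child of $U$ has a well-defined *type* $(p^+,\,-p^--Z(U))\in(\mathbf R/\mathbf Z)^2$. If a tight edge joins two children, then its reverse is tight by Proposition 8. By (2), their types have the form $(a,b)$ and $(b,a)$. As $H[U]$ is connected, no other types occur. If $a\ne b$, the types give a coloring excluded by Proposition 7. So all children have the same type. $\square$

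Choose $\theta$ uniformly from $[0,1)$ and put
$$\tilde p^+(v)=\lfloor p^+(v)+\theta\rfloor,\qquad\tilde p^-(v)=\lceil p^-(v)-\theta\rceil.$$
These are nonnegative integers with means $p^+(v)$ and $p^-(v)$. The two rounding errors lie in $(\theta-1,\theta]$ and $[-\theta,1-\theta)$. Hence
$$\Delta(u,v)=\tilde p^+(u)+\tilde p^-(v)-p^+(u)-p^-(v)$$
has mean zero and lies in $(-1,1)$.

By Proposition 9, $\Delta(u,v)$ takes a single value $\Delta_U$ as $u,v$ range over a set $U\in\mathcal F$. Put $\tilde z(U)=z(U)-\Delta_U$ for the maximal members $U$ of $\mathcal F$, and $\tilde z=z$ elsewhere. The support of $\tilde z$ lies in $\mathcal F$, so it is laminar. We check the remaining properties of $(\tilde p^+,\tilde p^-,\tilde z)$.

*Edge constraints.* An edge inside a member of $\mathcal F$ keeps its value of $c'$. For any other edge $uv$, the new value is the integer $\tilde p^+(u)+\tilde p^-(v)-c(uv)=c'(uv)+\Delta(u,v)$. It exceeds $-1$, so it is nonnegative.

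*Integrality and sign of $\tilde z$.* Each $U\in\mathcal F$ has a tight edge between two of its children, and this edge stays tight. Equation (2) for the new triple shows that $\sum_{W\supseteq U}\tilde z(W)$ is an integer. Thus $\tilde z$ is integer. Since $\tilde z>-1$, it is nonnegative.

*Cost.* Rounding is monotone, so a base $B^\sigma$ chosen greedily for $p^\sigma$ satisfies $\hat\rho^\sigma(\tilde p^\sigma)=\tilde p^\sigma(B^\sigma)$ for every $\theta$. The mean cost of the new triple is therefore the cost of $(p^+,p^-,z)$, which is the optimal value of (D). Hence some $\theta$ gives an optimal triple. $\square$

### 3.4 Proof for Theorem 3 (i)

Rational vectors are dense in $L$, and (P) has finitely many integer solutions. By continuity and scaling, we may assume that $c$ is integer. Let $f(d)$ be the optimal value of (P) for the weight $d$. By (ii), $f$ is integer on $L\cap\mathbf Z^E$.

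Put $d_0=c$, and let $d_1,\dots,d_r\in L$ be the characteristic vectors of all sets $\delta^+\{v\}$ and $E[\{u,v\}]$. Let $x$ now be a vertex of the feasible region of (P) that maximizes $(d_0\cdot x,\dots,d_r\cdot x)$ lexicographically. For a large integer $q$, it is optimal for each weight $c_i=\sum_{j\le i}q^{i-j}d_j$. So $d_i\cdot x=f(c_i)-qf(c_{i-1})$ is an integer for $i\ge1$.

It follows that the edges on which $x$ is fractional form a symmetric digraph in which no vertex has out-degree one. If there are any such edges, they contain a cycle $C$ of length at least three, together with $\bar C$. Adding $\epsilon$ on $C$ and subtracting it on $\bar C$ changes no $x(\delta^\sigma U)$ and no $x(E[U])$. The result is feasible for small $\epsilon$ of either sign, although $x$ is a vertex. Hence $x$ is integer, and Theorem 3 is proved. $\square$

## 4 Algorithm description

Let $(G,c)$ be odd-cycle-symmetric with $c\ge0$. From Section 3 we need only feasible triples and Proposition 4. Call a base of $\mathbf M^\sigma$ *optimal* if it maximizes $p^\sigma$. We use two textbook facts [15]. A base $B$ is optimal if and only if $p^\sigma(u)\ge p^\sigma(w)$ whenever $u\in B$, $w\notin B$ and $B-u+w$ is a base. Also, the optimal bases are the bases of a matroid.

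The algorithm stores a feasible triple and a laminar family $\mathcal F\subseteq\mathcal U$ of *blossoms* that contains the support of $z$. The maximal sets among the blossoms and singletons are the *parts*. A cycle *on* a family of disjoint sets is an edge set that becomes a cycle when each set is identified to one vertex. We also maintain the following.

1. Each blossom $U$ has a cycle $C_U$ on its children that visits all of them. All edges of $C_U$ and $\bar C_U$ are tight.
2. $M$ is a set of tight edges between distinct parts, containing no odd cycle on the parts.
3. $B^\sigma$ is an optimal base, $T^\sigma$ is a vertex set, and $p^-$ vanishes on $T^-$.
4. Each part $U$ has two *nodes* $U^+$ and $U^-$, with *loads*
$$\ell(U^\sigma)=|U\setminus B^\sigma|+|M\cap\delta^\sigma U|+|U\cap T^\sigma|.$$
All loads equal one, except that during a stage one plus node, the *root*, has load zero.

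The auxiliary digraph on the nodes has the following arcs, each with an associated *move*. Here $U,W$ are distinct parts, $u\in U$ and $w\in W$.

| Arc | Condition | Move |
|---|---|---|
| $U^+\to W^-$ | $uw$ is tight | add $uw$ to $M$ |
| $W^-\to U^+$ | $uw\in M$ | delete $uw$ from $M$ |
| $U^+\to W^+$ | $u\in B^+$, $w\notin B^+$, and $B^+-u+w$ is an optimal base | make this exchange |
| $U^-\to W^-$ | $u\notin B^-$, $w\in B^-$, and $B^-+u-w$ is an optimal base | make this exchange |

A *target* is a node $U^-$ with $U\cap T^-\ne\emptyset$, or a node $U^+$ such that $p^+$ vanishes somewhere on $U$.

**Algorithm**

**Input.** An odd-cycle-symmetric $(G,c)$ with $c\ge0$, and matroids $\mathbf M^+,\mathbf M^-$.

**Output.** A maximum-weight independent even factor and an optimal triple.

**Step 1.** Put $\mathcal F=M=\emptyset$, $z=0$, $p^-=0$, and $p^+(v)=c(E)$ for all $v$. Let $B^\sigma=T^\sigma$ be any base of $\mathbf M^\sigma$.

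**Step 2.** If $p^+$ vanishes on $T^+$, expand all blossoms and return $M$ with the triple. Otherwise start a *stage* by deleting from $T^+$ a vertex with $p^+>0$. The plus node of its part is the root.

**Step 3.** Let $R$ be the set of nodes reachable from the root. If $R$ contains no target, go to Step 5.

**Step 4.** Take a shortest path from the root to a target, and make its moves in order.

- If the next move would close an odd cycle $C$ on the parts, stop before that move, apply $\mathrm{Shrink}(C)$, and go to Step 3.
- If the path is completed at $U^-$, delete the vertex of $U\cap T^-$ from $T^-$. If it is completed at $U^+$, add to $T^+$ a vertex of $U$ with $p^+=0$. The stage ends; go to Step 2.

**Step 5.** Make a dual update. If some blossom $U$ is a part with $z(U)=0$, $U^+\notin R$ and $U^-\in R$, apply $\mathrm{Expand}(U)$. Go to Step 3.

The next three subsections define the procedures and check that they preserve 1–4.

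### 4.1 Steps 2 and 5: Expand

Let the blossom $U$ be a part with both loads one, and let $v^\sigma\in U$ be the vertex responsible for the load of $U^\sigma$. Since $C_U$ is odd, $C_U$ or $\bar C_U$ contains an even path from the child containing $v^-$ to the child containing $v^+$. This path may have length zero. The remaining children can be covered by disjoint 2-cycles in $C_U\cup\bar C_U$.

$\mathrm{Expand}(U)$ adds the path and the 2-cycles to $M$ and removes $U$ from $\mathcal F$. All new nodes have load one. A cycle through $U$ gains an even number of edges, so no odd cycle appears.

For any even factor $N$ and bases $A^\sigma\supseteq\partial^\sigma N$, the definitions of $g$ and $c'$ give
$$
\begin{aligned}
&g-c(N)-\sum_\sigma p^\sigma(A^\sigma\setminus\partial^\sigma N)\\
&\quad=c'(N)+\sum_{U\in\mathcal U}z(U)\bigl(|U|-1-|N\cap E[U]|\bigr)+\sum_\sigma\bigl(\hat\rho^\sigma(p^\sigma)-p^\sigma(A^\sigma)\bigr).
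\end{aligned}\tag{3}
$$
We call this number the *gap* of $(N,A^+,A^-)$.

Suppose all loads are one, and expand all blossoms without changing the triple. The result is an even factor $N$ of tight edges with $|N\cap E[U]|=|U|-1$ for every former blossom $U$. Moreover, $\partial^\sigma N$ and $T^\sigma$ partition $B^\sigma$. So $N$ is independent, and $(N,B^+,B^-)$ has gap zero. At termination $p^\sigma$ vanishes on $T^\sigma$, so $c(N)=g$ and the output is optimal.

### 4.2 Step 4: moves and Shrink

**Proposition 10.** *Step 4 preserves 1–4.*

*Proof.* Let $(u_1,w_1),(u_2,w_2),\dots$ be the exchanges in $B^+$, in their order on the path. Work in the matroid of optimal bases. The fundamental circuit of $w_j$ for the initial base contains $u_j$. It contains no $u_i$ with $i<j$, since that would give a shortcut. This circuit is therefore intact when its turn comes, and the $j$th exchange yields an optimal base. The same argument applies to the base $V\setminus B^-$ in the dual of the matroid of optimal bases of $\mathbf M^-$.

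After each move, all loads are one except at the current node. Its load is zero if it is a plus node and two if it is a minus node. In particular, an edge about to be added is not yet in $M$. No move creates an odd cycle. If the path is completed, the change of $T^+$ or $T^-$ restores the last load.

Otherwise an edge $e$ would close an odd cycle $C$ on $k$ parts, one of which holds the current plus node. Let $K$ be their union. $\mathrm{Shrink}(C)$ adds $K$ to $\mathcal F$ with $C_K=C$ and $z(K)=0$, deletes the $k-1$ edges of $C-e$ from $M$, and makes $K^+$ the root. The plus loads of the $k$ parts summed to $k-1$, and their minus loads to $k$. So $\ell(K^+)=0$ and $\ell(K^-)=1$. No edge of $M$ now has its tail in $K$, and hence 2 holds.

It remains to see that $\bar C$ exists and is tight. Inside any part, there is an even path of tight edges from any vertex to any other. This follows by induction from the even paths in Section 4.1. Thus $C$ extends to an odd cycle of tight edges in $G$, and Proposition 4 applies. $\square$

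### 4.3 Step 5: dual update

Let $R^\sigma$ be the union of the parts $U$ with $U^\sigma\in R$. The update subtracts $\epsilon$ from $p^+$ on $R^+$ and adds $\epsilon$ to $p^-$ on $R^-$. For each blossom $U$ that is a part, it adds $\epsilon$ to $z(U)$ if $U^+\in R$ and subtracts $\epsilon$ if $U^-\in R$; these two changes may cancel. We take the largest $\epsilon$ that preserves the following inequalities.

- (a) $p^+\ge0$ on $R^+$.
- (b) $c'(uw)\ge0$ for edges between distinct parts with $u\in R^+$ and $w\notin R^-$.
- (c) $p^+(u)\ge p^+(w)$ for base exchanges $B^+-u+w$ with $u\in R^+$, $w\notin R^+$, and $p^-(w)\ge p^-(u)$ for base exchanges $B^-+u-w$ with $u\in R^-$, $w\notin R^-$.
- (d) $z(U)\ge0$ for blossoms that are parts with $U^+\notin R$ and $U^-\in R$.

The update does not change $c'$ inside a part. Nor does it change $c'$ on $M$, whose edges give arcs in both directions. So (a)–(d) keep the triple feasible and the bases optimal.

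Moreover, $R^\sigma\cap T^\sigma=\emptyset$. Indeed, a minus node meeting $T^-$ is a target, while a plus node meeting $T^+$ is not the root and has no entering arc. Thus 1–4 are preserved, and $p^\sigma$ stays fixed on $T^\sigma$ throughout a stage.

Before the update, (a)–(c) are strict, because $R$ contains no target and no arc leaves $R$. Arcs inside $R$ survive the update. Afterwards, equality in (a) puts a target in $R$, equality in (b) or (c) enlarges the reachable set, and equality in (d) causes an expansion.

### 4.4 Complexity analysis

Shrinking can destroy reachability. Identity (3) shows that the plus nodes of new blossoms nevertheless remain reachable at dual updates. An unweighted counterpart appears in Babenko [1, Lemma 6].

**Proposition 11.** *In Step 5, every part $X$ created by Shrink in the current stage satisfies $X^+\in R$. Hence no blossom is expanded in the stage that creates it.*

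*Proof.* Suppose we temporarily add to $T^+$ a vertex $t$ of the root's part and expand all blossoms. This gives a triple $(N,B^+,B^-)$ of gap zero, which we call a *snapshot*. Keep the snapshot fixed while the dual variables change. By the left side of (3), for the rest of the stage its gap equals $g-p^+(t)$ plus a constant.

Consider a snapshot taken just before a dual update. By the right side of (3), its gap is still zero afterwards. Since $t\in R^+$, the update decreases $g$ by exactly $\epsilon$. Consequently, the gap of any snapshot from this stage is unchanged if its vertex $t$ lies in $R^+$, and decreases by $\epsilon$ otherwise. This calculation uses (a)–(c), but not (d).

Take a snapshot just after each Shrink, and consider the first time the proposition fails. Let $X$ be the most recently created part for which it fails, and let $N$ and $t\in X$ come from its snapshot. At each earlier update since that snapshot, $t$ lay in a part created in this stage, and hence in $R^+$. So the gap is still zero.

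Now imagine an update with a small $\epsilon>0$ that respects (a)–(c) and ignores (d). The gap becomes $-\epsilon$. A negative term on the right side of (3) can come only from a part $U$ with $z(U)<0$, and then $U^+\notin R$. By the choice of $X$, this $U$ was already a blossom when the snapshot was taken. So $|N\cap E[U]|=|U|-1$ and the term is zero, a contradiction. $\square$

Each stage reduces the number of vertices of $T^+$ with $p^+>0$, so there are at most $n$ stages. A laminar family has $O(n)$ members, so by Proposition 11 a stage has $O(n)$ shrinkings and expansions. By Section 4.3, after $O(n)$ consecutive dual updates there is an expansion or an execution of Step 4. In total, Step 4 is executed $O(n^2)$ times, and Steps 3 and 5 are executed $O(n^3)$ times.

The bases change only in Step 4. At the start and after each Step 4, we list all base exchanges for $B^+$ and $B^-$ in the input matroids. This takes $O(n^2)$ independence tests, or $O(n^3)$ arithmetic operations by Gaussian elimination if the matroids are linearly represented.

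Given these lists, each of Steps 3–5 takes $O(n^2)$ time. Here we use that $c'(uw)=p^+(u)+p^-(w)-c(uw)$ between distinct parts, and that a move can be tested for an odd cycle by following $M$ for at most $n$ edges. We have thus proved Theorems 18 and 19 of [18].

**Theorem 12.** *For an odd-cycle-symmetric weighted digraph with nonnegative weights and any two matroids on its vertex set, the algorithm finds a maximum-weight independent even factor and an optimal dual solution in $O(n^4\gamma+n^5)$ time. For linearly represented matroids, it takes $O(n^5)$ time.*
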